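# Local Minima of Orthonormal Linear Autoencoder Networks for Sequences, Trees and Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training loss of linear autoencoder networks for structured data, with tied orthonormal weights and with every substructure counted in the loss. Let $h$ be the depth of the data, or the discount horizon when cycles are present. We prove that every local minimum with $p$ hidden units has error at most $32h^2$ times that of PCA with $p$ components on the unfolded structures. In particular, all local minima are lossless once $p$ reaches the rank of the data. If $p\ge 11h^2r$, every local minimum is at least as good as the best autoencoder with $r$ units. Local descent attains both bounds, up to an additive error, in polynomially many steps. The dependence on $h$ is optimal up to constants for cyclic data, and up to logarithmic factors for finite sequences. If only whole structures are counted in the loss, no such bounds exist.

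## 1 Introduction

The theory of linear autoencoders for vectors rests on two results. The optimal network computes Principal Component Analysis (PCA) ([Bourlard and Kamp, 1988]), and every local minimum of the loss is global ([Baldi and Hornik, 1989]). The second result explains why such a network can be trained by local search.

In [Sperduti, 2013] the first result was extended to sequences and trees. All substructures of the data are unfolded into the rows of a matrix $\Xi$, and a lossless recursive autoencoder with $\operatorname{rank}\Xi$ units is obtained from its SVD. The construction has been used to initialize recurrent networks ([Pasa and Sperduti, 2014; Carta *et al.*, 2020]). One of its motivations was that recursive networks suffer from local minima. That paper gives no guarantee below the rank of $\Xi$, and it leaves confluent edges and cycles open.

In this paper we extend the second result. We consider networks whose decoder has orthonormal columns and is the transpose of the encoder. Sperduti's solution has this form, and the restriction does not change the optimal error. The loss is the variance of $\Xi$ not captured by the states. The data may be sequences, trees, or graphs with normalized edge weights, and the labels are arbitrary real vectors. Let $h$ be the number of nodes on a longest path, or $1/(1-\alpha)$ for cyclic data discounted by $\alpha<1$. We prove the following.

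- Every local minimum with $p$ units has error at most $32h^2$ times the error of PCA of $\Xi$ with $p$ components. The factor does not depend on $p$, the label dimension, the branching, or the size of the dataset. For $p\ge\operatorname{rank}\Xi$, every local minimum is therefore global.
- If $p\ge 11h^2r$, every local minimum is at least as good as every linear recursive decoder with $r$ units, even one supplied with optimal codes.
- A descent method reaches these bounds, up to an additive error, from any starting point in polynomially many steps.
- On cyclic data, neither $32h^2$ nor $11h^2$ can be replaced by a number below $(2h-1)^2$. On finite sequences the quadratic dependence is necessary up to logarithmic factors.

It is essential that $\Xi$ contains *all* substructures. We show that the one-step loss of the Recursive Auto-Associative Memory (RAAM, [Pollack, 1990]) has arbitrarily poor local minima in the same class of networks, already on sequences of length two. Unfolding every subtree was also used, for nonlinear networks, in [Socher *et al.*, 2011].

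The closest earlier result is in [Baratchart and Olivi, 1998]: in $H^2$ approximation of a rational matrix function by functions of the same degree, the target is the only critical point. This is essentially the case of sequences with $p=\operatorname{rank}\Xi$. In [Hardt *et al.*, 2018] gradient descent is shown to learn data generated by a linear system, under conditions on its poles. Landscapes of tensor networks are studied in [Zhang *et al.*, 2026; Furman *et al.*, 2026]. Spectral truncation methods for related models ([Oseledets, 2011; Balle *et al.*, 2019; Cedillo Vayson de Pradenne and Cotler, 2026]) have a better dependence on depth, but they bound the error of one specially constructed solution. We know of no earlier bound on all local minima of a recursive autoencoder for arbitrary labels and arbitrary width.

Section 2 defines the networks and relates their global and one-step errors. Section 3 proves the guarantees, and Section 4 shows their limits. Section 5 concludes.

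## 2 Linear Autoencoder Networks for Vectors and Structures

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. By the Eckart–Young theorem,

$$\operatorname{tail}_p(M)=\sum_{i>p}\sigma_i(M)^2$$

is the squared Frobenius distance from $M$ to the matrices of rank at most $p$, i.e. the error of uncentered PCA. A matrix of finite Frobenius norm may have countably many rows or columns.

### 2.1 Vectors

Let the rows of $X$ be the data, and let $C$ have $p$ orthonormal columns. The codes are $Y=XC$, the residual is $E=X-YC^{\mathsf T}$, and the loss is $\|X\|_F^2-\|Y\|_F^2$.

At a local minimum the first-order condition gives $Y^{\mathsf T}E=0$. Rotating a unit direction $Cv$ towards a unit vector $\eta$ orthogonal to the range of $C$ gives the second-order condition $\|E\eta\|\le\|Yv\|$. Hence $C$ spans a principal subspace.

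We will use the same rotations for structures. The difficulty is that the changed states are fed back into the network, which adds a term of unknown sign to the second-order condition.

### 2.2 Sequences

For a sequence $x_1,x_2,\ldots\in\mathbb R^k$, the encoder and decoder are

$$y_t=Ax_t+By_{t-1},\qquad \begin{bmatrix}\hat x_t\\ \hat y_{t-1}\end{bmatrix}=Cy_t,\qquad C=\begin{bmatrix}A^{\mathsf T}\\ B^{\mathsf T}\end{bmatrix},$$

with $y_0=0$. Collect the $x_t$ as rows of $X$, and let $R$ shift the rows down by one place. Then $\Xi=[X,\ RX,\ R^2X,\ldots]$ has the reversed prefixes of the sequence as its rows. This is the data matrix of [Sperduti, 2013], padded with zero columns. The decoder must reproduce these zeros too, since it is not told the length of the sequence.

### 2.3 Trees and Graphs

In general, a dataset with $n$ nodes consists of labels $X\in\mathbb R^{n\times k}$ and matrices $R_1,\ldots,R_b\in\mathbb R^{n\times n}$. For a word $w=j_1\cdots j_t$ over $\{1,\ldots,b\}$, let $R_w=R_{j_1}\cdots R_{j_t}$, with $R_\emptyset=I$. **Throughout the paper we assume that**

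$$\sum_{j=1}^b R_j^{\mathsf T}R_j\preceq I,\qquad D:=\sum_w R_w^{\mathsf T}R_w\preceq hI. \tag{1}$$

This covers the following cases.

- *Sets of sequences or $b$-ary trees.* Put $R_j(u,v)=1$ if $v$ is the $j$-th child of $u$, and $0$ otherwise. Then $D$ is diagonal with entries $\operatorname{depth}(v)+1$.
- *Directed graphs with numbered out-edges.* Use the weight $\sqrt{\alpha/\operatorname{indeg}(v)}$ instead of $1$. For $\alpha<1$ we can take $h=1/(1-\alpha)$. For acyclic graphs we can take $\alpha=1$ and $h$ equal to the number of nodes on a longest path.
- *Undirected graphs.* Take $b=1$, let $R_1$ be $\sqrt\alpha$ times the symmetrically normalized adjacency matrix, and take $h=1/(1-\alpha)$.

The data matrix $\Xi$ has one block of columns $R_wX$ for each word $w$. For graphs, its rows are weighted unfoldings. Notice that $\|\Xi\|_F^2=\operatorname{tr}(X^{\mathsf T}DX)$.

Let $m=k+bp$. A *network of width $p$* is a matrix $C\in\mathbb R^{m\times p}$ with $C^{\mathsf T}C=I$. Its row blocks are $C_0\in\mathbb R^{k\times p}$ and $C_1,\ldots,C_b\in\mathbb R^{p\times p}$. The states $Y$, the inputs $Z$ and the one-step residuals $E$ are defined by

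$$Y=ZC,\qquad Z=[X,\ R_1Y,\ldots,R_bY],\qquad E=Z-YC^{\mathsf T}. \tag{2}$$

For $w=j_1\cdots j_t$, put $C_w=C_{j_t}\cdots C_{j_1}$ and $\Omega_w=C_0C_w$. Let $\Omega$ be the vertical stack of the $\Omega_w$. Induction on $t$ gives

$$\sum_{|w|<t}\Omega_w^{\mathsf T}\Omega_w+\sum_{|w|=t}C_w^{\mathsf T}C_w=I, \tag{3}$$

so $\|\Omega\|\le1$.

To solve eq. (2), define $\mathcal TM=\sum_{j\ge1}R_jMC_j$ and $\theta=\sqrt{1-1/h}$. Since $\sum_jR_j^{\mathsf T}DR_j=D-I\preceq\theta^2D$ and $I\preceq D$,

$$\sum_{|w|=t}R_w^{\mathsf T}R_w\preceq\theta^{2t}D. \tag{4}$$

By eq. (3), $\|\mathcal T^tM\|_F^2\le\sum_{|w|=t}\|R_wM\|_F^2$. As $1-\theta\ge1/(2h)$, the operator norms induced by the Frobenius norm satisfy

$$\|\mathcal T\|\le1,\qquad\|\mathcal T^t\|\le\sqrt h\,\theta^t,\qquad\|(I-\mathcal T)^{-1}\|\le2h^{3/2}. \tag{5}$$

Thus eq. (2) has the unique solution $Y=(I-\mathcal T)^{-1}(XC_0)=\Xi\Omega$, which depends smoothly on $C$. The loss is

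$$\mathcal E(C)=\|\Xi\|_F^2-\|Y\|_F^2.$$

Running the decoder from every node produces $Y\Omega^{\mathsf T}$, and $\|\Xi-Y\Omega^{\mathsf T}\|_F^2\le\mathcal E(C)$. Equality holds if the decoder is stable, meaning that the second sum in eq. (3) tends to zero. For $b=1$ equality always holds, because that sum tends to an orthogonal projector.

As a benchmark we use

$$\mathrm{OPT}_r=\inf_{Y',\,C'}\ \sum_w\big\|R_wX-Y'(C'_0C'_w)^{\mathsf T}\big\|_F^2,$$

where the codes $Y'\in\mathbb R^{n\times r}$ and the decoder $C'\in\mathbb R^{(k+br)\times r}$ are unconstrained. Clearly $\mathrm{OPT}_r\ge\operatorname{tail}_r(\Xi)$.

Part (i) of the next lemma is the usual energy balance of a lossless system. Part (ii) uses the low rank of a competitor at every position, an idea that also appears in [Cedillo Vayson de Pradenne and Cotler, 2026].

**Lemma 1** *(Global and One-Step Errors).* *For every network $C$ and every $r\ge1$:*

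1. $\Xi\Xi^{\mathsf T}=YY^{\mathsf T}+\sum_wR_wEE^{\mathsf T}R_w^{\mathsf T}$, *and so* $\mathcal E(C)=\|D^{1/2}E\|_F^2$;
2. $\mathrm{OPT}_r\ge\operatorname{tail}_r(Y)+\operatorname{tail}_r(D^{1/2}E)$;
3. $\mathrm{OPT}_r$ *is the minimum of $\mathcal E$ over networks of width $r$.*

*Proof:* For a square-summable row $\xi=(\xi_w)_w$, define its shifts by $\xi^{w}=(\xi_{ww'})_{w'}$, and put

$$y(\xi)=\xi\Omega,\qquad z(\xi)=[\xi_\emptyset,\ y(\xi^1),\ldots,y(\xi^b)],\qquad e(\xi)=z(\xi)(I-CC^{\mathsf T}).$$

Since $y(\xi)=z(\xi)C$,

$$\|y(\xi)\|^2+\|e(\xi)\|^2=\|\xi_\emptyset\|^2+\sum_j\|y(\xi^j)\|^2.$$

Sum this identity over the shifts $\xi^w$ with $|w|<t$. The remainder $\sum_{|w|=t}\|y(\xi^w)\|^2$ is at most $\sum_{|w|\ge t}\|\xi_w\|^2$, which tends to zero. Hence

$$\xi\mapsto\big(y(\xi),\ (e(\xi^w))_w\big)$$

is a linear isometry. It maps the rows of $\Xi$ to those of $[Y,(R_wE)_w]$, which proves (i).

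Let $\hat\Xi$ be a reconstruction with finite error in the definition of $\mathrm{OPT}_r$. Shifting its rows by $w$ replaces $Y'$ by $Y'C_w'^{\mathsf T}$. So its rows and their shifts span a space $\mathcal K$ of dimension at most $r$. Apply the isometry to the rows of $\Xi-\hat\Xi$. Both $y(\hat\Xi)$ and the vertical stack of the $e(\hat\Xi^w)$ have rank at most $r$. The vertical stack of the $R_wE$ has Gram matrix $E^{\mathsf T}DE$. Two applications of the Eckart–Young theorem give (ii).

For (iii), let the columns of $\tilde\Omega$ be an orthonormal basis of $\mathcal K$. Since $\mathcal K$ is closed under shifts, there are matrices $\tilde C_j$ with $\tilde\Omega_{jw}=\tilde\Omega_w\tilde C_j$ for all $w$. Together with $\tilde C_0=\tilde\Omega_\emptyset$ they form a network that projects orthogonally onto $\mathcal K$. Its loss is at most $\|\Xi-\hat\Xi\|_F^2$. If $\dim\mathcal K<r$, add units connected only to themselves. Conversely, every network of width $r$ is a competitor in $\mathrm{OPT}_r$. ■

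## 3 Local Minima and PCA

The networks of width $p$ form a Stiefel manifold, which we equip with the Frobenius metric. We call $C$ *$\varepsilon$-stationary* if the Riemannian gradient of $\mathcal E$ has norm at most $\varepsilon$ **and** the Riemannian Hessian has no eigenvalue below $-\varepsilon$. Every local minimum is $0$-stationary.

### 3.1 Consequences of Stationarity

The following lemma collects all that we use about stationarity. In it, $G$ is the back-propagated signal, $P$ measures the cost of giving up a state direction, and $L$ describes the feedback caused by a rotation.

**Lemma 2** *(Stationary Networks).* *There is an absolute constant $c_0$ with the following property. Let $\|\Xi\|_F=1$ and $0<\varepsilon\le1$, and put*

$$\delta=c_0h^2p^2\varepsilon^{1/3}.$$

*Let $C$ be $\varepsilon$-stationary, with $\kappa:=\|E\|>0$. Then there are a positive definite $p\times p$ matrix $P$, a matrix $G\in\mathbb R^{n\times p}$, and a product $L=K\Phi\in\mathbb R^{n\times p}$ such that*

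- **(a)** $Y^{\mathsf T}Y\preceq P$, $\quad G^{\mathsf T}G\preceq hP$, $\quad\kappa^2\Phi^{\mathsf T}\Phi\preceq4P$;
- **(b)** $\|G^{\mathsf T}Y-P\|\le\delta$, $\quad\|G^{\mathsf T}E\|\le\delta$;
- **(c)** $YY^{\mathsf T}+EE^{\mathsf T}+KK^{\mathsf T}\preceq\Xi\Xi^{\mathsf T}$, $\quad\|K\|_F^2\le h\kappa^2$;
- **(d)** $\max\{\tfrac14\kappa^2\|v\|^2,\ \|Lv\|^2\}+2\langle Gv,Lv\rangle\le v^{\mathsf T}Pv$ *for all* $v\in\mathbb R^p$.

*Proof:* All implied constants are absolute. Put $\gamma=h^2p^2\varepsilon^{1/3}$ and $\varepsilon'=\sqrt p\,\varepsilon$. By Lemma 1, $\|Y\|_F$ and $\|E\|_F$ are at most $1$.

*Step 1: the gradient.* Let

$$G_\infty=(I-\mathcal T^*)^{-1}Y=\sum_wR_w^{\mathsf T}YC_w^{\mathsf T},$$

so that $\|G_\infty\|_F\le2h^{3/2}$. If $C'$ is another network, with states $Y'$ and inputs $Z'$, then $(I-\mathcal T)(Y'-Y)=Z'(C'-C)$. Therefore

$$\mathcal E(C)-\mathcal E(C')=\|Y'-Y\|_F^2+2\langle G_\infty,\ Z'(C'-C)\rangle. \tag{6}$$

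Let $P_0$ be the symmetric part of $Y^{\mathsf T}G_\infty$. By eq. (6), the Riemannian gradient is $-2\Delta$, where $\Delta=Z^{\mathsf T}G_\infty-CP_0$. Thus $\|\Delta\|_F\le\varepsilon$, and

$$Y^{\mathsf T}G_\infty=P_0+C^{\mathsf T}\Delta,\qquad E^{\mathsf T}G_\infty=(I-CC^{\mathsf T})\Delta. \tag{7}$$

Define $\mathcal SM=\sum_{j\ge1}C_jMC_j^{\mathsf T}$. This map preserves positive semidefinite matrices and does not increase their trace. Block $j$ of the definition of $\Delta$ reads $Y^{\mathsf T}R_j^{\mathsf T}G_\infty=C_jP_0+\Delta_j$. Multiplying $G_\infty=Y+\sum_jR_j^{\mathsf T}G_\infty C_j^{\mathsf T}$ by $Y^{\mathsf T}$ and symmetrizing gives

$$P_0=Y^{\mathsf T}Y+\mathcal SP_0+J,$$

where $J$ is the symmetric part of $\sum_j\Delta_jC_j^{\mathsf T}$. Its trace norm is $\operatorname{tr}|J|\le\|\Delta\|_F\|C\|_F\le\varepsilon'$. Let $N\succeq0$ be the negative part of $P_0$. Iterating, we obtain for every $t$

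$$P_0\succeq\sum_{s<t}\mathcal S^s(Y^{\mathsf T}Y)-\mathcal S^tN-\sum_{s<t}\mathcal S^s|J|. \tag{8}$$

*Step 2: $N$ is small.* Take the trace of eq. (8) against the projector onto the range of $N$. This gives $\operatorname{tr}N-\operatorname{tr}\mathcal S^tN\le t\varepsilon'$. By eq. (3), the left side equals $\sum_{|w|<t}\operatorname{tr}(\Omega_wN\Omega_w^{\mathsf T})$.

Suppose $\nu=\|N\|>0$, and let $z$ be a unit vector with $P_0z=-\nu z$. Then $\sum_{|w|=t}\|\Omega_wz\|^2\le(t+1)\varepsilon'/\nu$. By eq. (4), $\sum_{|w|=t}\|R_wX\|_F^2\le\theta^{2t}$. Hence

$$\|Yz\|\le\sqrt{\varepsilon'/\nu}\,\sum_{t\ge0}\theta^t\sqrt{t+1}\le(2h)^{3/2}\sqrt{\varepsilon'/\nu}.$$

On the other hand, $\nu=-\langle Yz,G_\infty z\rangle\le2h^{3/2}\|Yz\|$. So $\nu\le4h^2\varepsilon'^{1/3}$, and $\operatorname{tr}N\le p\nu=O(\gamma)$.

*Step 3: truncation.* Let $T=\lceil2h\ln(h^4/\varepsilon)\rceil+1$. Then $\|\mathcal T^T\|\le\varepsilon/h^3$ by eq. (5), and $(T+1)\varepsilon'=O(\gamma)$. Define

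$$Q=\sum_{|w|\le T}C_wY^{\mathsf T}YC_w^{\mathsf T},\qquad G=\sum_{|w|<T}R_w^{\mathsf T}YC_w^{\mathsf T}.$$

Eq. (8) with $t=T+1$ gives $Q\preceq P_0+O(\gamma)I$. Clearly $Y^{\mathsf T}Y\preceq Q$. The block row $[R_w^{\mathsf T}]_w$ has squared norm $\|D\|\le h$, so $G^{\mathsf T}G\preceq hQ$. Finally, $G_\infty-G=(\mathcal T^*)^TG_\infty$ has Frobenius norm at most $2\varepsilon h^{-3/2}$.

*Step 4: the matrices $K$ and $\Phi$.* Let $\eta$ be a leading unit right singular vector of $E$, with blocks $\eta_0,\ldots,\eta_b$, and let $g=E\eta$. Since $EC=0$, we have $C^{\mathsf T}\eta=0$ and $g=Z\eta$.

For $1\le j\le b$ and $|w|<T$, let column $(j,w)$ of $K$ be $R_{jw}g$, and define $(\Phi v)_{(j,w)}=v^{\mathsf T}C_w\eta_j$. Since $gg^{\mathsf T}\preceq EE^{\mathsf T}$ and $g^{\mathsf T}Dg\le h\kappa^2$, Lemma 1(i) gives (c).

From $\kappa^2\eta=E^{\mathsf T}g=Z^{\mathsf T}g-CY^{\mathsf T}g$ and $C_wC_j=C_{jw}$ we get

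$$\kappa^2(\Phi v)_{(j,w)}=g^{\mathsf T}R_jYC_w^{\mathsf T}v-g^{\mathsf T}YC_{jw}^{\mathsf T}v.$$

As a vector indexed by $(j,w)$, each term on the right has squared norm at most $\kappa^2v^{\mathsf T}Qv$. For the first term this uses $\sum_jR_j^{\mathsf T}R_j\preceq I$. Hence $\kappa^2\Phi^{\mathsf T}\Phi\preceq4Q$.

*Step 5: the Hessian.* For a unit vector $v$, consider the curve of networks

$$C(t)=C+\big((\cos t-1)Cv+\sin t\;\eta\big)v^{\mathsf T}.$$

Its acceleration at $0$ is $-Cvv^{\mathsf T}$, which is normal to the manifold. So the second derivative of $\mathcal E(C(t))$ at $0$ is at least $-\varepsilon$. The derivative of the states at $0$ is $\dot Y=(I-\mathcal T)^{-1}(gv^{\mathsf T})$, and eq. (5) gives $\kappa/2\le\|\dot Y\|_F\le2h^{3/2}$.

Put $\pi(M)=\sum_{j\ge1}R_jM\eta_j$, and notice that $\|\pi(M)\|\le\|M\|_F$. The coefficient of $t^2$ in eq. (6) yields

$$\|\dot Y\|_F^2+2\langle G_\infty v,\pi(\dot Y)\rangle\le v^{\mathsf T}P_0v+\varepsilon/2.$$

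By construction $Lv=\pi(\dot Y-\mathcal T^T\dot Y)$, which is within $2\varepsilon h^{-3/2}$ of $\pi(\dot Y)$. Therefore

$$\max\{\kappa^2/4,\ \|Lv\|^2\}+2\langle Gv,Lv\rangle\le v^{\mathsf T}P_0v+O(\varepsilon).$$

Now take $P=P_0+c_1\gamma I$ with a sufficiently large absolute constant $c_1$. Then $P\succ Q$, which gives (a), and (d) follows by homogeneity. Eq. (7) and Step 3 give (b) with $c_0=c_1+3$. ■

### 3.2 Comparison with PCA

The feedback term $\langle Gv,Lv\rangle$ in (d) may be negative. We use a dimension count to find a rotation for which it has the favorable sign, up to an error controlled by the spectrum of $\Xi$.

**Theorem 1** *(Local Minima and PCA).* *Under eq. (1), every $0$-stationary network of width $p$, and hence every local minimum, satisfies*

$$\mathcal E(C)\le32h^2\operatorname{tail}_p(\Xi)\le32h^2\,\mathrm{OPT}_p.$$

*If $\|\Xi\|_F=1$ and $C$ is $\varepsilon$-stationary with $0<\varepsilon\le1$, then $\mathcal E(C)\le32h^2\operatorname{tail}_p(\Xi)+992\,hm\delta$.*

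*Proof:* It suffices to prove the second claim, since the first follows by rescaling $X$ and letting $\varepsilon\to0$. If $E=0$ the loss is zero, so we may apply Lemma 2.

Fix $i$ with $\sigma_i(E)>0$, and put $\sigma=\sigma_{p+i}(\Xi)$. By (c), $\sigma_{p+i}([Y,E,K])\le\sigma$. Consider the vectors

$$\zeta=(-v,\ a,\ \Phi v),$$

where $v\in\mathbb R^p$ and $a$ lies in the span of the first $i$ right singular vectors of $E$. They form a space of dimension $p+i$. By the Courant–Fischer theorem, there is such a vector with $\|\zeta\|=1$ for which

$$f=-Yv+Ea+Lv\qquad\text{satisfies}\qquad\|f\|\le\sigma.$$

Put $\tau=\sqrt{v^{\mathsf T}Pv}$ and $\mu=\max\{\kappa\|v\|/2,\ \|Lv\|\}$. Substituting $Lv=f+Yv-Ea$ and using (a) and (b), we get

$$\langle Gv,Lv\rangle\ge\tau^2-\sqrt h\,\sigma\tau-2\delta.$$

Then (d) gives $\mu^2+\tau^2\le2\sqrt h\,\sigma\tau+4\delta$. With $\beta=\sqrt h\,\sigma+\sqrt\delta$, this implies $\mu^2+\tau^2\le4\beta^2$.

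We also have $\|Ea\|\le\sigma+\tau+\mu\le(1+2\sqrt2)\beta$. Since $\|\zeta\|=1$ and $\sigma_i(E)\le\kappa$,

$$\begin{aligned}\sigma_i(E)^2&\le\kappa^2\|v\|^2+\|Ea\|^2+\kappa^2\|\Phi v\|^2\\&\le4\mu^2+(1+2\sqrt2)^2\beta^2+4\tau^2\\&\le31\beta^2\le32h\,\sigma_{p+i}(\Xi)^2+992\,\delta.\end{aligned}$$

Sum over the at most $m$ nonzero singular values of $E$, and use $\mathcal E(C)\le h\|E\|_F^2$ from Lemma 1. ■

For $p\ge\operatorname{rank}\Xi$, every critical point is therefore either lossless or has a direction of negative curvature.

For $p=\operatorname{rank}\Xi$, zero loss forces the columns of $\Omega$ to be an orthonormal basis of the row space of $\Xi$. This determines $C_0=\Omega_\emptyset$ and $C_j=\sum_w\Omega_w^{\mathsf T}\Omega_{jw}$. So, on sequences and trees, every local minimum is the closed form solution of [Sperduti, 2013], up to an orthogonal change of state coordinates.

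### 3.3 Comparison with Smaller Networks

With additional units, the multiplicative factor disappears. Here we control the feedback term by averaging over all state directions.

**Theorem 2** *(Wide Networks).* *Assume eq. (1), let $r\ge1$, and write $p=\lambda h^2r$. Suppose that $\lambda\ge11$ or, more generally, that $\lambda>4$ and*

$$\lambda\Big(1-\frac1{\lambda h^2}\Big)^2\ge4+\frac{16}{\sqrt{\lambda r}}. \tag{9}$$

*Then every $0$-stationary network of width $p$, and hence every local minimum, satisfies*

$$\mathcal E(C)\le\mathrm{OPT}_r.$$

*If $\|\Xi\|_F=1$ and $C$ is $\varepsilon$-stationary with $0<\varepsilon\le1$, then $\mathcal E(C)\le\mathrm{OPT}_r+2p\delta$.*

*Proof:* For $\lambda\ge11$, the left side of eq. (9) exceeds $9$ and the right side is below $9$. Eq. (9) is equivalent to

$$(p-r)^2\ge4h^2r\,(p+4h\sqrt p). \tag{10}$$

As before, it suffices to prove the last claim when $E\ne0$. Summing (d) over the columns $v$ of $P^{-1/2}$, and using (a) and (c), we get

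$$\frac{\kappa^2}4\operatorname{tr}P^{-1}\le p+2\,\|GP^{-1/2}\|_F\,\|K\|_F\,\|\Phi P^{-1/2}\|\le p+4h\sqrt p.$$

By the Cauchy–Schwarz inequality and eq. (10), the $p-r$ smallest eigenvalues of $P$ have sum at least

$$\frac{(p-r)^2}{\operatorname{tr}P^{-1}}\ge h^2r\kappa^2.$$

For a unit vector $v$, (a) and (b) give

$$v^{\mathsf T}Pv-\delta\le\langle Gv,Yv\rangle\le\tfrac12v^{\mathsf T}Pv+\tfrac h2\|Yv\|^2.$$

Thus $P\preceq hY^{\mathsf T}Y+2\delta I$, and so $hr\kappa^2\le\operatorname{tail}_r(Y)+2p\delta$. Since $\|D^{1/2}E\|^2\le h\kappa^2$, Lemma 1 yields

$$\mathcal E(C)\le hr\kappa^2+\operatorname{tail}_r(D^{1/2}E)\le\mathrm{OPT}_r+2p\delta.\qquad■$$

Any fixed $\lambda>4$ satisfies eq. (9) when $h$ and $r$ are large. Section 4 shows that this constant $4$ is optimal.

### 3.4 Training

The additive errors above involve neither a spectral gap nor the conditioning of $\Xi$. They can therefore be combined with a standard descent argument (see, e.g., [Boumal *et al.*, 2019]).

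**Theorem 3** *(Training by Local Descent).* *Assume eq. (1) and $\|\Xi\|_F=1$, and let $0<\rho\le1$. From any initial network, gradient and negative curvature steps reach, in $\operatorname{poly}(h,m,1/\rho)$ steps, a network with*

$$\mathcal E(C)\le32h^2\operatorname{tail}_p(\Xi)+\rho.$$

*The same network satisfies $\mathcal E(C)\le\mathrm{OPT}_r+\rho$ for every $r\ge1$ with $11h^2r\le p$.*

*Proof:* For a unit tangent vector $H$ at $C$, consider the curve of networks

$$C(t)=(C+tH)(I+t^2H^{\mathsf T}H)^{-1/2}.$$

At $0$ it has velocity $H$ and normal acceleration. Its first three derivatives have spectral norm $O(1)$ for $|t|\le1$. Differentiating $Y=ZC$ gives

$$(I-\mathcal T)Y^{(i)}=\sum_{l=1}^i\binom il Z^{(i-l)}C^{(l)}.$$

Here $\|Z\|_F\le1$, and $\|Z^{(l)}\|_F\le\|Y^{(l)}\|_F$ for $l\ge1$. By eq. (5), $\|Y^{(i)}\|_F=O(h^{3i/2})$ for $i\le3$. So the second and third derivatives of $\mathcal E(C(t))$ are bounded by some $\Gamma=O(h^{9/2})$, with $\Gamma\ge1$.

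If the gradient has norm above $\varepsilon$, let $H$ be the normalized negative gradient. Otherwise, if the Hessian has an eigenvalue below $-\varepsilon$, let $H$ be a corresponding unit eigenvector, with the sign that makes the slope nonpositive. In both cases, by Taylor's formula, the step $t=\varepsilon/\Gamma$ lowers the loss by at least $\varepsilon^3/(3\Gamma^2)$.

Since $0\le\mathcal E\le1$, an $\varepsilon$-stationary network is reached within $3\Gamma^2/\varepsilon^3$ steps. Choose $\varepsilon$ so that $992\,hm\delta=\rho$, and apply Theorems 1 and 2. ■

Each step needs only linear algebra on matrices of size polynomial in $n$ and $m$. The matrix $\Xi$ is never formed, so the number of paths in the data plays no role.

## 4 Poor Local Minima

We first show that the dependence on $h$ is unavoidable. In our example, units tuned to weak constant signals fail to respond to strong alternating ones.

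**Theorem 4** *(Tightness).* *Let $p,r\ge1$ and $h\ge1$.*

1. *For every $0<\omega<(2h-1)^2$, there is a cyclic dataset satisfying eq. (1) with a local minimum of width $p$ and loss $r\omega$. For this dataset $\mathrm{OPT}_r\le p$, and $\mathrm{OPT}_p\le1$ when $r=1$.*
2. *If $h\ge2$, there is a set of finite sequences of length $\ell=O(h\log(hpr))$ with a local minimum of width $p$ and loss at least $rh^2/2-1$. For this dataset $\mathrm{OPT}_r\le p+1$, and $\mathrm{OPT}_p\le2$ when $r=1$.*

*Proof:* (i) Take $b=1$, $n=k=p+r$, and

$$R_1=\operatorname{diag}(\theta I_p,\,-\theta I_r),\qquad X=h^{-1/2}\operatorname{diag}(I_p,\,\sqrt\omega\,I_r).$$

Then $D=hI$ and $\Xi\Xi^{\mathsf T}=\operatorname{diag}(I_p,\omega I_r)$. The negative weights are only a convenience. A loop with weight $-\theta$ and label $x$ can be replaced by a two-cycle with weights $\theta$ and labels $\pm x/\sqrt2$, without changing $\mathcal E$.

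Split $C_0$ into its first $p$ rows $U$ and last $r$ rows $W$. The corresponding blocks of $Y$ are

$$Y_+=h^{-1/2}U(I-\theta C_1)^{-1},\qquad Y_-=\sqrt{\omega/h}\;W(I+\theta C_1)^{-1}.$$

With $\mathcal E_+=p-\|Y_+\|_F^2$, the loss is $\mathcal E=r\omega+\mathcal E_+-\|Y_-\|_F^2$. Lemma 1(i), applied to the first $p$ nodes, gives $Y_+Y_+^{\mathsf T}\preceq I$ and

$$\mathcal E_+\ge h\|Y_+W^{\mathsf T}\|_F^2+h\|Y_+(\theta I-C_1^{\mathsf T})\|_F^2.$$

In particular $\sigma_p(Y_+)^2\ge1-\mathcal E_+$. Whenever $\mathcal E_+<1$, it follows that

$$\|W\|_F^2+\|C_1-\theta I\|_F^2\le\frac{\mathcal E_+}{h(1-\mathcal E_+)}, \tag{11}$$

and therefore

$$\mathcal E\ge r\omega+\Big(1-\frac{\omega\,\|(I+\theta C_1)^{-1}\|^2}{h^2(1-\mathcal E_+)}\Big)\mathcal E_+. \tag{12}$$

Let $C^\circ$ have $U=h^{-1/2}I$, $W=0$ and $C_1=\theta I$. There $\mathcal E_+=0$, $\mathcal E=r\omega$, and the bracket in eq. (12) equals $1-\omega/(2h-1)^2>0$. So $C^\circ$ is a local minimum.

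A single unit with input weight $h^{-1/2}$ and loop weight $\pm\theta$ encodes any one node exactly. Encoding the last $r$ nodes leaves loss $p$. When $r=1$, encoding the last node and $p-1$ others leaves loss $1$.

(ii) Take $\omega=h^2/2$, and let $\mathcal U$ be the compact set of networks with $\mathcal E_+\le1/4$. On $\mathcal U$, eq. (11) gives $\|C_1-\theta I\|\le(3h)^{-1/2}\le\theta$, so $\|(I+\theta C_1)^{-1}\|\le1$. By eq. (12), $\mathcal E\ge r\omega+\mathcal E_+/3$ on $\mathcal U$.

Replace each node, with label $x$ and loop weight $s=\pm\theta$, by a sequence of length $\ell$ whose element at distance $i$ from the end has label $h^{-1/2}s^ix$. Call the new data matrix $\Xi_\ell$, padded with zero rows. For $\ell=\infty$, each row $\xi$ of $\Xi$ becomes the family of rows $h^{-1/2}s^i\xi$, $i\ge0$. Hence $\Xi_\infty^{\mathsf T}\Xi_\infty=\Xi^{\mathsf T}\Xi$, and

$$\|\Xi_\infty-\Xi_\ell\|_F^2=\frac{\|\Xi\|_F^2}{h^2}\sum_{t\ge\ell}(t+1)\theta^{2t}=\|\Xi\|_F^2\,(1+\ell/h)\,\theta^{2\ell}.$$

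Since $\mathcal E=\|\Xi(I-\Omega\Omega^{\mathsf T})^{1/2}\|_F^2$, the loss of any network changes by at most $2\|\Xi\|_F\|\Xi_\infty-\Xi_\ell\|_F$. This is at most $1/30$ for some $\ell=O(h\log(hpr))$.

The new loss is at most $r\omega+1/30$ at $C^\circ$, and at least $r\omega+1/20$ where $\mathcal E_+=1/4$. Its minimizer on $\mathcal U$ is therefore an interior point, hence a local minimum, and its loss is at least $r\omega-1/30$. The comparison networks of (i) give the bounds on the optima. ■

By (i), the factor in Theorem 1 cannot be below $(2h-1)^2$, and the conclusion of Theorem 2 can fail whenever $p<(2h-1)^2r$. By (ii), quadratic growth in the length is necessary for ordinary sequences, up to logarithmic factors.

We now turn to the role of substructures. The RAAM loss sums the one-step errors over all nodes, so in our notation it is $\|E\|_F^2$. On a set of trees it telescopes to

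$$\|E\|_F^2=\|X\|_F^2-\sum_{u\text{ root}}\|y_u\|^2,$$

which is the loss on whole structures only. By Lemma 1, $\mathcal E$ differs from it just by weighting the error at node $u$ by $\operatorname{depth}(u)+1$. Without these weights, both guarantees are lost.

**Proposition** *(The RAAM Loss).* *For every $p\ge2$ and $\omega>0$, there is a set of sequences of length at most two on which $\|E\|_F^2$, as a function of networks of width $p$, has a local minimum of value $\omega$. On the same data, some network of width $p$ attains the value $2$, and some network of width $2$ attains the value $p$.*

*Proof:* Let $e_1,\ldots,e_{p+1}$ be the standard basis of $\mathbb R^{p+1}$. Take the one-element sequences $e_1,\ldots,e_p$ and the sequence $(\sqrt\omega\,e_{p+1},0)$. Let $W$ be the last row of $C_0$. Using $\|C\|_F^2=p$, we obtain

$$\|E\|_F^2=\omega+\|W\|^2+\|C_1\|_F^2-\omega\|WC_1\|^2.$$

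The last term is of fourth order, so any network with $W=0$ and $C_1=0$ is a local minimum. A shift register with two units encodes the long sequence exactly and has loss $p$. With $p-2$ further units, each storing one short sequence, the loss is $2$. ■

## 5 Conclusion

We have extended the Baldi–Hornik theorem to orthonormal linear autoencoders for sequences, trees and graphs. When every substructure is counted in the loss and the width reaches the rank of the data, all local minima are global. Below the rank, poor local minima exist. Over the datasets satisfying eq. (1), their worst error ratio is $\Theta(h^2)$, and so is the factor of extra width that makes every local minimum match a smaller optimal network.

Our results do not cover independently trained, unconstrained encoders and decoders, whose landscape may differ even though the optimal value is the same. The best constant in Theorem 1 and the logarithmic gap for finite sequences remain open, and the polynomial in Theorem 3 is far from a practical bound. It would also be useful to know whether weighting errors by depth helps nonlinear recursive networks in a similar way.

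## References

[Baldi and Hornik, 1989] P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.

[Balle *et al.*, 2019] B. Balle, P. Panangaden, and D. Precup. Singular value automata and approximate minimization. *Mathematical Structures in Computer Science*, 29(9):1444–1478, 2019.

[Baratchart and Olivi, 1998] L. Baratchart and M. Olivi. Critical points and error rank in best $H_2$ matrix rational approximation of fixed McMillan degree. *Constructive Approximation*, 14:273–300, 1998.

[Boumal *et al.*, 2019] N. Boumal, P.-A. Absil, and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA Journal of Numerical Analysis*, 39(1):1–33, 2019.

[Bourlard and Kamp, 1988] H. Bourlard and Y. Kamp. Auto-association by multilayer perceptrons and singular value decomposition. *Biological Cybernetics*, 59:291–294, 1988.

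[Carta *et al.*, 2020] A. Carta, A. Sperduti, and D. Bacciu. Incremental training of a recurrent neural network exploiting a multi-scale dynamic memory. arXiv:2006.16800, 2020.

[Cedillo Vayson de Pradenne and Cotler, 2026] C. Cedillo Vayson de Pradenne and J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148, 2026.

[Furman *et al.*, 2026] Z. Furman, S. Wäldchen, Y. Bei, and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.

[Hardt *et al.*, 2018] M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. *Journal of Machine Learning Research*, 19(29):1–44, 2018.

[Oseledets, 2011] I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5):2295–2317, 2011.

[Pasa and Sperduti, 2014] L. Pasa and A. Sperduti. Pre-training of recurrent neural networks via linear autoencoders. In *NIPS*, 2014.

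[Pollack, 1990] J. B. Pollack. Recursive distributed representations. *Artificial Intelligence*, 46:77–105, 1990.

[Socher *et al.*, 2011] R. Socher, E. H. Huang, J. Pennington, A. Y. Ng, and C. D. Manning. Dynamic pooling and unfolding recursive autoencoders for paraphrase detection. In *NIPS*, 2011.

[Sperduti, 2013] A. Sperduti. Linear autoencoder networks for structured data. In *International Workshop on Neural-Symbolic Learning and Reasoning*, 2013.

[Zhang *et al.*, 2026] H.-K. Zhang, C. Zhu, S. Liu, S.-X. Zhang, and T. Xiang. Absence of poor local minima in matrix product states. arXiv:2606.09988, 2026.
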